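# Testing for the significance of functional covariates without a finite error variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the hypothesis that a Hilbert-valued error has zero mean given a finite-dimensional covariate and a functional one. Maistre and Patilea proved that their kernel statistic is asymptotically standard normal when the error has four moments and a bounded conditional moment of order above two. We find the null limit of the same statistic under a conditional domain of attraction assumption with any index $1<\alpha\le 2$. The limit is standard normal if and only if $\alpha=2$, a case that includes errors of infinite variance. For $\alpha<2$ it is a self-normalized stable law that depends on neither the kernel nor the bandwidth. When the variance is finite, normality only requires the product of the variance function and the design density to be square integrable, and this condition is sharp. We also obtain the limit under Pitman alternatives, and a subsampling test that has the correct asymptotic level without knowledge of $\alpha$.

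## 1 Introduction

Let $U$ and $W$ be random elements of separable real Hilbert spaces $\mathcal H_1$ and $\mathcal H_2$, and let $Z$ be a random vector in $\mathbb R^q$, $q\ge1$. From $n$ independent copies of $(U,Z,W)$, one wants to test
$$\mathbb E[U\mid Z,W]=0\quad\text{a.s.}\tag{1.1}$$
If $U$ is a centered response, (1.1) says that the covariates have no effect on its mean. If $U$ is the error of a linear regression on $Z$, it says that the linear model is correct and that the curve $W$ can be left out.

Maistre and Patilea (2014), hereafter MP, proposed a studentized statistic $T_n$ that smooths over $Z$ only. Their main result, Theorem 3.1 there, states that $T_n$ is asymptotically standard normal under (1.1). It assumes $\mathbb E\|U\|^4<\infty$, a uniform upper bound on a conditional moment of order above two, and a uniform lower bound on the conditional second moment of $\langle U_1,U_2\rangle$. Yet (1.1) involves only a first moment, and $T_n$ is invariant to the scale of $U$.

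We extend this theorem to errors of any tail index $\alpha\in(1,2]$, with heteroscedasticity of unknown form. Student errors illustrate the gain. The theorem of MP needs more than four degrees of freedom. We show that the normal limit holds with two or more, and that it fails between one and two. In the latter range we identify the limit and provide valid critical values. For errors of finite variance, we replace all the moment conditions of MP by one integrability condition and prove that it cannot be relaxed.

Statistics of this kind go back to Zheng (1996), and their analysis usually rests on the central limit theorems of Hall (1984) or de Jong (1987). The most general version that we know is due to Kankanala and Zinde-Walsh (2024). They allow singular designs, which we do not treat, but require scalar errors with a bounded conditional fourth moment and a conditional variance bounded away from zero. Other tests with functional covariates were proposed by Lee, Zhang and Shao (2020) and by Diz-Castro, Febrero-Bande and González-Manteiga (2025). As far as we know, the theory for all these tests requires a finite variance. Hill (2013) handles heavy tails in conditional moment tests by trimming, which changes the statistic.

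For self-normalized sums of independent variables the picture is known from Logan, Mallows, Rice and Shepp (1973), Giné, Götze and Mason (1997), and Li, Liu, Shao, Shi and Xu (2026). For quadratic statistics, Ge, Sang and Shao (2025) prove self-normalized moderate deviations with a fixed kernel, and Dong, Heiny and Yao (2026) study quadratic forms in a heavy-tailed vector divided by its Euclidean norm. Our proofs are closest to the point process methods of Davis and Resnick (1986) for products of heavy-tailed variables, and of Silverman and Brown (1978) and Dabrowski, Dehling, Mikosch and Sharipov (2002) for $U$-statistics. The additional difficulty here is that each error multiplies a growing number of others. As a result, the law of one summand does not give the right normalization.

Section 2 introduces the statistic, the normalization and the limit laws. Section 3 states the results. All proofs are in Section 4, after the references.

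## 2 The method

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of any Hilbert space, $\|\cdot\|_p$ for Lebesgue norms, and $\mathbb E[X;A]$ for $\mathbb E[X\mathbf 1_A]$. Let $K$ be a kernel on $\mathbb R^q$, let $h=h_n$ be a bandwidth, and set $K_h=h^{-q}K(\cdot/h)$. Fix an injective, positive, trace class operator $\mathcal A$ on $\mathcal H_2$ and put
$$\varphi(w,w')=\exp\{-\langle\mathcal A(w-w'),w-w'\rangle/2\}.$$
This kernel is positive definite. Hence $\varphi(w,w')=\langle\Psi(w),\Psi(w')\rangle$ for a continuous map $\Psi$ into the unit sphere of a separable Hilbert space.

With $K_{ij}=K((Z_i-Z_j)/h)$ and $\varphi_{ij}=\varphi(W_i,W_j)$, define
$$H_{ij}=\langle U_i,U_j\rangle K_{ij}\varphi_{ij},\qquad S_n=\sum_{i<j}H_{ij},\qquad D_n=\sum_{i<j}H_{ij}^2,\qquad T_n=\frac{S_n}{\sqrt{D_n}},$$
where $0/0=0$. This is the statistic of MP, with their weight $\omega(Z)$ absorbed into $U$.

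### 2.1 The idea behind the normalization

Fix $\alpha\in(1,2]$ and a continuous nondecreasing function $L:[0,\infty)\to(0,\infty)$ that is regularly varying at infinity with index $2-\alpha$. It will describe the growth of $\mathbb E[\|U\|^2;\|U\|\le t]$. Let $\nu$ be the measure on $[0,\infty)$ with $\nu[0,t]=L(t)$. By continuity there are positive numbers $a_n$ and $s_n$ such that
$$a_n^2=nL(a_n),\qquad s_n^2=n^2h^qJ_n(s_n),\tag{2.1}$$
where
$$J_n(x)=(\nu\otimes\nu)\{(u,v)\in[0,a_n]^2:\ uv\le x\}.$$
Any solutions may be used. They are not needed to carry out the test.

The definition combines two truncations. The constraint $uv\le x$ is the usual truncation of a summand. The constraint $u,v\le a_n$ removes errors that are too large to be likely in the sample. Such errors could otherwise dominate the expectations, because each enters about $nh^q$ summands. The next lemma shows that regular variation survives this double truncation.

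**Lemma 2.1.** *Let $h\to0$ and $nh^q\to\infty$. Write $a=a_n$, $s=s_n$, $b=s/a$, $m=nh^q$ and $J=J_n(s)$.*

*(a) $b\to\infty$ and $a/b\to\infty$. For large $n$, $J\ge L(a)L(b)$ and $b^2\ge mL(b)$.*

*(b) If $\alpha<2$, then $L(a)L(b)=o(J)$.*

*(c) $J_n(ys)/J\to y^{2-\alpha}$ for every $y>0$.*

*(d) $a^2h^q=o(s)$ and $s=(n^2h^q)^{1/\alpha+o(1)}$.*

If $L\equiv1$, then $s_n=nh^{q/2}$, the classical rate.

### 2.2 The limit laws

For $\alpha=2$ and $c>0$, let $S\sim N(0,c)$ and $D=c$. For $\alpha<2$, $c_+>0$ and $c_-\ge0$, let $\mathcal N$ be a Poisson process on $\mathbb R\setminus\{0\}$ with intensity
$$\Pi(dy)=(2-\alpha)\,(c_+\mathbf 1_{y>0}+c_-\mathbf 1_{y<0})\,|y|^{-\alpha-1}dy,$$
and set
$$S=\lim_{\epsilon\downarrow0}\int_{|y|>\epsilon}y\,(\mathcal N-\Pi)(dy),\qquad D=\int y^2\,\mathcal N(dy).$$
By scaling, the law of $S/\sqrt D$ depends only on $\alpha$ and $\beta=(c_+-c_-)/(c_++c_-)$. We write $F_{\alpha,\beta}$ for its distribution function, which is the standard normal one when $\alpha=2$. These are the limit laws of Student's statistic for centered variables attracted to a stable law (Logan et al., 1973; LePage, Woodroofe and Zinn, 1981).

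## 3 Asymptotic theory

### 3.1 The asymptotic critical values

Put $V=U\otimes\Psi(W)$ and, on $\{U\neq0\}$, $\Theta=U/\|U\|$. Let $\mathcal M$ be the product of the unit sphere of $\mathcal H_1$ with $\mathcal H_2$.

**Assumption D.**

(a) The $(U_i,Z_i,W_i)$ are independent copies of $(U,Z,W)$, and $Z$ has a density $f$.

(b) For some $\alpha$ and $L$ as in Section 2.1, and some $g\in L^1(\mathbb R^q)\cap L^2(\mathbb R^q)$,
$$f(z)\,\mathbb E[\|U\|^2;\|U\|\le t\mid Z=z]\le g(z)L(t)\qquad\text{for all }t\ge0\text{ and a.e. }z.$$

(c) For a.e. $z$, the following limit exists as $t\to\infty$, and it is nonzero for $z$ in a set of positive measure.

- (i) If $\alpha=2$: $\ f(z)L(t)^{-1}\mathbb E[V\otimes V;\|U\|\le t\mid Z=z]\to\Sigma(z)$ in trace norm.
- (ii) If $\alpha<2$: $\ f(z)L(t)^{-1}\mathbb E[\|U\|^2;\|U\|\le t,(\Theta,W)\in\cdot\mid Z=z]\to\Lambda_z$ weakly, as finite measures on $\mathcal M$.

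**Assumption K.** The kernel $K$ is a bounded symmetric probability density, $h\to0$ and $nh^q\to\infty$.

Assumption D(c) is a conditional form of the usual description of a domain of attraction by truncated second moments. No uniformity in $z$ is required. Assumption D(b) implies $\mathbb E\|U\|<\infty$; see (4.3).

**Theorem 3.1.** *Under Assumptions D and K and hypothesis (1.1), $(S_n/s_n,\ D_n/s_n^2)$ converges in law to $(S,D)$. The constants are*
$$c=\frac12\int K^2\int\|\Sigma(z)\|_{HS}^2\,dz\qquad\text{if }\alpha=2,$$
$$c_\pm=\frac12\int K^\alpha\int dz\iint\{\varphi(w,w')\langle\theta,\theta'\rangle\}_\pm^\alpha\,\Lambda_z(d\theta,dw)\,\Lambda_z(d\theta',dw')\qquad\text{if }\alpha<2.$$
*Consequently,*
$$\sup_x|\mathbb P(T_n\le x)-F_{\alpha,\beta}(x)|\to0,$$
*and $T_n$ is asymptotically standard normal if and only if $\alpha=2$.*

**Remark 1.** Let $U=\varepsilon\xi$, where $\xi\in\mathcal H_1$ may depend on $(Z,W)$ in any way and $0<\mathbb E\|\xi\|^4<\infty$. Let $\varepsilon$ be real, centered, independent of $(\xi,Z,W)$, and attracted to a stable law of index $\alpha\in(1,2]$. If $f$ is bounded, Assumption D holds.

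Indeed, take $L$ asymptotically equivalent to $L_\varepsilon(t)=\mathbb E[\varepsilon^2;|\varepsilon|\le t]$. The ratio $\|\xi\|^2L_\varepsilon(t/\|\xi\|)/L(t)$ tends to $\|\xi\|^\alpha$, and by (4.1) it is at most $C(\|\xi\|+\|\xi\|^2)$. This gives D(b). Dominated convergence gives D(c), using the tail balance of $\varepsilon$ when $\alpha<2$.

If $\varepsilon$ is symmetric, then $\beta=0$. If $\xi$ is a positive scalar and $p$ is the limiting weight of the right tail of $\varepsilon$, then $\beta=(2p-1)^2$. In both cases the limit is free of the design and of the heteroscedasticity.

**Remark 2.** For $\alpha<2$ the normal critical values can over-reject. If $\beta=0$, then given the moduli of the Poisson points, $S/\sqrt D$ is a Rademacher sum of variance one. A symmetric non-normal law of variance one must have a larger upper tail than the standard normal at some $x>0$.

For finite variance, Theorem 3.1 gives the exact condition on the design and the variance function.

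**Theorem 3.2.** *Let Assumption K hold. Fix a density $f$ and a function $\sigma^2\ge0$ with $0<\int\sigma^2f<\infty$. Consider all laws that satisfy (1.1), under which $Z$ has density $f$ and $\mathbb E[\|U\|^2\mid Z]=\sigma^2(Z)$.*

*(a) If $\int\sigma^4f^2<\infty$, then $T_n$ is asymptotically standard normal under each of these laws.*

*(b) If $\int\sigma^4f^2=\infty$, then under one of these laws $T_n\to-\infty$ in probability along a subsequence.*

**Remark 3.** Part (a) contains Theorem 3.1 of MP. Their assumptions make $\sigma^2$ bounded and nonzero, and give $f\in L^2$, either directly or by Plancherel's theorem. Their conditions on $K$ and $h$ imply Assumption K. We do not claim that Assumption D is necessary for a limit to exist under an individual law.

### 3.2 The power of the test

Consider the alternatives $U_{in}=U_i^0+r_n\delta(Z_i,W_i)$, where $(r_n)$ is bounded. Fixed alternatives are included. Put
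$$\Delta_n=\frac{r_n^2n^2h^q}{s_n},\qquad\Gamma=\frac12\int\big\|f(z)\,\mathbb E[\delta(Z,W)\otimes\Psi(W)\mid Z=z]\big\|^2dz.$$

**Theorem 3.3.** *Let $(U^0,Z,W)$ satisfy the conditions of Theorem 3.1. Let $f$ be bounded and $0<\mathbb E\|\delta(Z,W)\|^4<\infty$. Then $\Gamma>0$. If $\Delta_n\to\Delta<\infty$, then $T_n$ converges in law to $(S+\Delta\Gamma)/\sqrt D$. If $\Delta_n\to\infty$, then $T_n\to\infty$ in probability.*

With finite variance, $\Delta_n\to\infty$ is the condition $r_n^2nh^{q/2}\to\infty$ of MP. In general the detection rate of the test is $(nh^{q/2})^{-(1-1/\alpha)+o(1)}$. As in MP, it involves neither the dimension of $\mathcal H_1$ nor that of $\mathcal H_2$.

### 3.3 Goodness of fit

Suppose $Y=\sum_{k=1}^p\eta_k(Z,W)\theta_k+U$, with known real functions $\eta_k$ and unknown $\theta_k\in\mathcal H_1$. Let $\widehat T_n$ be the statistic computed from the residuals of an estimator $(\widehat\theta_k)$.

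**Theorem 3.4.** *Under the conditions of Theorem 3.1, suppose that $f$ is bounded, $\mathbb E\eta_k^4<\infty$ and $\|\widehat\theta_k-\theta_k\|=O_{\mathbb P}(a_n/n)$ for each $k$. Then $\widehat T_n-T_n\to0$ in probability. Least squares has this rate if the $\eta_k$ depend on $Z$ only, have a nonsingular Gram matrix, and satisfy $\int\eta_k^2g<\infty$.*

In particular, a functional response may be centered at its sample mean.

### 3.4 Subsampling critical values

The parameters $\alpha$ and $\beta$ are unknown. As Romano and Wolf (1999) did for a heavy-tailed mean, we avoid estimating them by subsampling the self-normalized statistic. Choose integers $\ell=\ell_n$ with $\ell/n\to0$ and $\ell h^q\to\infty$. Compute the statistic on $\lfloor n/\ell\rfloor$ disjoint blocks of size $\ell$, keeping the bandwidth $h$. Let $\widehat F_n$ be the empirical distribution function of these values.

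**Theorem 3.5.** *Under the conditions of Theorem 3.1, and also under those of Theorem 3.3,*
$$\widehat F_n(T_n)-F_{\alpha,\beta}(T_n)\to0\quad\text{in probability}.$$
*For $\gamma\in(0,1)$, the test that rejects when $\widehat F_n(T_n)>1-\gamma$ therefore has asymptotic level $\gamma$, and it is consistent whenever $\Delta_n\to\infty$.*

## 4 Technical results and proofs

We keep the notation $a,b,s,m,J$ of Lemma 2.1. Constants $C$ do not depend on $n$. Put $\psi(y)=\min(|y|,y^2)$, and note that $\psi(ky)\le Ck\psi(y)$ for $0\le k\le\sup K$.

Fix $\alpha_0\in(1,\alpha)$. Potter's bound (Bingham et al., 1987, Theorem 1.5.6), monotonicity and $L(0)>0$ give
$$L(xt)\le Cx^{2-\alpha_0}L(t),\qquad x\ge1,\ t\ge0.\tag{4.1}$$
It follows that
$$\int_{[0,a]}\min(1,t/v)\,\nu(dv)=\int_1^\infty L(a\wedge xt)\,x^{-2}dx\le CL(a\wedge t).\tag{4.2}$$
We often use the following *comparison principle*: if $\nu_1[0,t]\le\nu_2[0,t]$ for all $t$, then $\int\phi\,d\nu_1\le\int\phi\,d\nu_2$ for every nonnegative nonincreasing $\phi$.

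Under Assumption D, define $\nu_z(B)=f(z)\mathbb E[\|U\|^2;\|U\|\in B\mid Z=z]$. By D(b) and (4.1),
$$R_t(z):=tf(z)\,\mathbb E[\|U\|;\|U\|>t\mid Z=z]=\int_1^\infty\nu_z(t,xt]\,x^{-2}dx\le Cg(z)L(t).\tag{4.3}$$
If $\alpha=2$, then $\nu_z[0,t]/L(t)\to\operatorname{tr}\Sigma(z)$ and $L$ is slowly varying. Thus $\nu_z(t,xt]/L(t)\to0$, and dominated convergence gives
$$\|R_t\|_2=o(L(t))\qquad(\alpha=2).\tag{4.4}$$

**Proof of Lemma 2.1.** (a) Since $L(0)L(a)\le J\le L(a)^2$, we have $L(0)ma^2\le s^2\le h^qa^4$. Hence $b\to\infty$ and $b/a\to0$. Once $b\le a$, the set defining $J$ contains $[0,a]\times[0,b]$. This gives both inequalities.

(b) For any fixed $k_0$, that set eventually contains the disjoint rectangles $(2^{-k-1}a,2^{-k}a]\times[0,2^kb]$, $0\le k\le k_0$. The measure of each is asymptotic to $(1-2^{\alpha-2})L(a)L(b)$.

(c) For $u\le a$ we have $s/u\ge b\to\infty$. Regular variation therefore gives
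$$J_n(ys)=\int_{[0,a]}L\Big(a\wedge\frac{ys}u\Big)\nu(du)\sim y^{2-\alpha}(\nu\otimes\nu)\{u\le a,\ v\le a/y,\ uv\le s\}.$$
The last set differs from the one defining $J$ only at points where $v$ lies between $a$ and $a/y$ and $u\le\max(1,y)b$. These points have measure at most $C|L(a)-L(a/y)|L(b)$. This is $o(J)$, by (b) if $\alpha<2$, and by (a) and slow variation if $\alpha=2$.

(d) By (a) and (4.1),
$$(a/b)^2\le h^{-q}L(a)/L(b)\le Ch^{-q}(a/b)^{2-\alpha_0}.$$
Hence $a^2h^q/s=h^qa/b\le Ch^{q(1-1/\alpha_0)}\to0$. Moreover,
$$s^{2-\alpha+o(1)}=L(a)L(b)\le J\le L(1)L(a)+C\int_{(1,a]}(s/u)^{2-\alpha_0}\nu(du)\le Cs^{2-\alpha_0}.$$
Since $\alpha_0<\alpha$ is arbitrary, $J=s^{2-\alpha+o(1)}$. Now use (2.1). ∎

The next lemma combines the theorem of de Jong with a Poisson approximation of Silverman–Brown type. A symmetric kernel $F$ is identified with its integral operator on $L^2$ of the law of $X_1$, and $F_{ij}=F(X_i,X_j)$.

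**Lemma 4.1.** *For each $n$, let $X_1,\dots,X_n$ be i.i.d., and let $G$ be a symmetric integrable kernel with $\mathbb E[G_{12}\mid X_1]=0$. Both may depend on $n$. Put $\rho_i=n\mathbb E[\psi(G_{ij})\mid X_i]$ for $j\ne i$, and assume*
$$n\mathbb E\rho_1=O(1),\qquad n\mathbb E[\rho_1;\rho_1>\eta]\to0\quad\text{for all }\eta>0.\tag{4.5}$$
*Then $(\sum_{i<j}G_{ij},\sum_{i<j}G_{ij}^2)$ converges in law to $(S,D)$ in each of the following cases.*

*(a) $\alpha<2$, and $\binom n2\mathbb E\phi(G_{12})\to\int\phi\,d\Pi$ for every $\phi$ with finitely many discontinuities and $|\phi|\le C\psi$.*

*(b) $\alpha=2$, $\binom n2\mathbb E\psi(G_{12})\to c$, $n^2\mathbb E[\psi(G_{12});|G_{12}|>\epsilon]\to0$ for all $\epsilon>0$, and $n\big\||G|\mathbf 1_{|G|\le1}\big\|_{op}\to0$.*

**Proof.** For a symmetric kernel $F$, put $F_*(x)=\mathbb EF(x,X_1)$ and $F^\circ(x,y)=F(x,y)-F_*(x)-F_*(y)+\mathbb EF_{12}$. The map $F\mapsto F^\circ$ is linear, $G^\circ=G$, and
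$$\mathbb E\Big(\sum_{i<j}F^\circ_{ij}\Big)^2\le n^2\mathbb EF_{12}^2,\qquad\mathbb E\Big|\sum_{i<j}F^\circ_{ij}\Big|\le2n^2\mathbb E|F_{12}|.\tag{4.6}$$
Choose $\eta_n\to0$ so slowly that $n\mathbb E[\rho_1;\rho_1>\eta_n]\to0$.

(a) Fix $\epsilon\in(0,1)$ and a finite union of intervals $B\subset\{|y|>\epsilon\}$. The expected number of pairs with $G_{ij}\in B$ and $\rho_i\vee\rho_j>\eta_n$ tends to zero. Let $I_{ij}=\mathbf 1\{G_{ij}\in B,\ \rho_i\vee\rho_j\le\eta_n\}$. Each $I_{ij}$ is independent of the family of indicators that share no index with it. By Theorem 1 of Arratia et al. (1989), the total variation distance from $\sum_{i<j}I_{ij}$ to the Poisson law with the same mean is at most
$$Cn^3\{(\mathbb EI_{12})^2+\mathbb EI_{12}I_{13}\}=O(n^{-1}+\eta_n).$$
So the number of $G_{ij}$ in $B$ has mean tending to $\Pi(B)$ and vanishes with probability tending to $e^{-\Pi(B)}$. These two facts imply that the point process of the $G_{ij}$ converges to $\mathcal N$ (Kallenberg's criterion; Resnick, 1987, Proposition 3.22). No points escape to infinity, since $B$ may be unbounded.

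Let $F=G\mathbf 1_{|G|>\epsilon}$. Then
$$\sum_{i<j}G_{ij}=\Big\{\sum_{i<j}F_{ij}-\binom n2\mathbb EF_{12}\Big\}-(n-1)\sum_i\{F_*(X_i)-\mathbb EF_{12}\}+\sum_{i<j}(G-F)^\circ_{ij}.$$
The first term and $\sum F_{ij}^2$ converge jointly to $\int_{|y|>\epsilon}y\,d(\mathcal N-\Pi)$ and $\int_{|y|>\epsilon}y^2d\mathcal N$.

For the second term, use $n|F_*(X_i)|\le\rho_i/\epsilon$. Split according to whether $\rho_i\le\eta_n$ and center both parts. One part has variance $O(\eta_n)$, and the other tends to zero in $L^1$.

Finally, the second moment of the third term and the mean of $\sum(G-F)_{ij}^2$ have upper limits at most $C\epsilon^{2-\alpha}$. Let $\epsilon\to0$.

(b) Slow down $\eta_n$ so that also $n^2\mathbb E[\psi(G_{12});|G_{12}|>\eta_n]\to0$. Put $F_{12}=G_{12}\mathbf 1\{|G_{12}|\vee\rho_1\vee\rho_2\le\eta_n\}$. Then $n^2\mathbb E\psi(G_{12}-F_{12})\to0$. Splitting $G-F$ at modulus one and using (4.6), we get
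$$\sum G_{ij}=\sum F^\circ_{ij}+o_{\mathbb P}(1),\qquad\sum G_{ij}^2=\sum F_{ij}^2+o_{\mathbb P}(1).$$
The sum $\sum F_{ij}^2$ has mean tending to $c$ and variance $O(\eta_n)$.

Let $P$ be the projection onto centered functions. Then $F^\circ=PFP$, and $F-F^\circ$ is a sum of two operators of rank at most one and norm at most $\|F\|_{op}=o(1/n)$. So $Q=\sum_{i<j}F_{ij}^\circ$ satisfies $\mathbb EQ^2\to c$.

In the expansion of $\mathbb EQ^4$, a product vanishes unless every index occurs at least twice. View pairs of indices as edges. The remaining products are of three kinds.

- Two disjoint double edges contribute $3c^2+o(1)$.
- Four-cycles contribute at most $Cn^4\operatorname{tr}(F^\circ)^4\le Cn^4\|F\|_{op}^2\|F\|_{HS}^2\to0$.
- A quadruple edge, two adjacent double edges, and a triangle with one double edge contribute at most $Cn^2\mathbb E(F_{12}^\circ)^4+Cn^3\mathbb E(F^\circ_{12}F^\circ_{13})^2$. This tends to zero, because $|F^\circ|\le4\eta_n$ and $n\mathbb E[(F^\circ_{12})^2\mid X_1]\le2\eta_n+O(1/n)$.

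Theorem 2.1 of de Jong (1987) states that a degenerate sum of this form is asymptotically normal if its kurtosis tends to 3 and the largest share of its variance involving one index tends to zero. Here that share is $2/n$. ∎

We now truncate the errors without changing their conditional mean, so that the kernel stays exactly degenerate. Fix $\lambda>1$ and put $\tau=\lambda a$. Under (1.1),
$$\mu:=\mathbb E[U;\|U\|\le\tau\mid Z,W]=-\mathbb E[U;\|U\|>\tau\mid Z,W].$$
Given $(U,Z,W)$, let $\zeta$ be a Bernoulli variable with parameter $\|\mu\|/(\tau+\|\mu\|)$, and set
$$\widetilde U=(1-\zeta)\,U\mathbf 1_{\|U\|\le\tau}-\zeta\tau\mu/\|\mu\|.$$
Then $\mathbb E[\widetilde U\mid Z,W]=0$. Do this independently for each observation, and define
$$G_{ij}=s^{-1}\langle\widetilde U_i,\widetilde U_j\rangle K_{ij}\varphi_{ij},\qquad\widehat G_{ij}=s^{-1}\|\widetilde U_i\|\|\widetilde U_j\|K_{ij}\ge|G_{ij}|.$$
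Let $\widetilde\nu_z$ be defined like $\nu_z$, with $\widetilde U$ in place of $U$. Except in part (a) of the next lemma, constants may depend on $\lambda$.

**Lemma 4.2.** *Under the conditions of Theorem 3.1:*

*(a) $n\mathbb P(\widetilde U\ne U)\le C\lambda^{-\alpha_0}$.*

*(b) $\widetilde\nu_z[0,t]\le Cg(z)L(a\wedge t)$ for all $t\ge0$.*

*(c) $n^2f(z)f(z')\,\mathbb E[\psi(\widehat G_{12})\mid Z_1=z,Z_2=z']\le CK_h(z-z')g(z)g(z')$.*

*(d) $n^2\mathbb E[\psi(\widehat G_{12});\|\widetilde U_1\|>\epsilon a]\to0$ for every $\epsilon\in(0,1]$.*

*(e) $G$ satisfies (4.5), and $n\big\||G|\mathbf 1_{|G|\le1}\big\|_{op}\to0$.*

**Proof.** Both $f(z)\mathbb P(\zeta=1\mid Z=z)$ and $f(z)\mathbb P(\|U\|>\tau\mid Z=z)$ are at most $R_\tau(z)/\tau^2$. So (a) follows from (4.3), (4.1) and $g\in L^1$. The same bound gives
$$\widetilde\nu_z\le\nu_z|_{[0,\tau]}+R_\tau(z)\delta_\tau,\tag{4.7}$$
where $\delta_\tau$ is the unit mass at $\tau$. This implies (b).

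Since $\psi(uv/s)=(uv/s)^2\min(1,s/(uv))$, the left side of (c) is at most
$$Cn^2h^qs^{-2}K_h(z-z')\iint\min\Big(1,\frac s{uv}\Big)\widetilde\nu_z(du)\,\widetilde\nu_{z'}(dv).$$
By (b), the comparison principle and (4.2), the double integral is at most $Cg(z)g(z')J$. As $n^2h^qJ=s^2$, this proves (c).

For (d), restrict the same integral to $u>\epsilon a$. By (4.7), $\widetilde\nu_z(\epsilon a,\infty)\le(\lambda/\epsilon)R_{\epsilon a}(z)$. The integral in $v$ is at most $Cg(z')L(b/\epsilon)$. Hence the quantity in (d) is $O(\|R_{\epsilon a}\|_2L(b)/J)$. If $\alpha<2$, this tends to zero by (4.3) and Lemma 2.1(b). If $\alpha=2$, use (4.4) and Lemma 2.1(a).

For (e), part (c) gives $n\mathbb E\rho_1\le C\|g\|_2^2$. If $0<u=\|\widetilde U_1\|\le\epsilon a$, then (b), (4.2), (4.1) and Lemma 2.1(a) give
$$\rho_1\le Cm\,\frac{u^2}{s^2}L\Big(\frac su\Big)(K_h*g)(Z_1)\le C\,\frac ua\,\frac{mL(b)}{b^2}\,(K_h*g)(Z_1)\le C\epsilon\,(K_h*g)(Z_1),$$
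with $C$ independent of $\epsilon$. The set $B=\{K_h*g>\eta/(C\epsilon)\}$ has Lebesgue measure $O(\epsilon^2/\eta^2)$, uniformly in $n$. By (c) and (d),
$$n\mathbb E[\rho_1;\rho_1>\eta]\le o(1)+C\|g\mathbf 1_B\|_2\|g\|_2.$$
Letting $\epsilon\to0$ proves (4.5).

Finally, let $F=|G|\mathbf 1_{|G|\le1}$, so that $F^2\le\psi(\widehat G)$. By (c), the part of $nF$ on $\{|Z_1-Z_2|>Ah\}$ has squared Hilbert–Schmidt norm at most $C\int_{|x|>A}K$. Partition $\mathbb R^q$ into the cubes $Q_j=h(j+[0,1)^q)$, $j\in\mathbb Z^q$. The remaining part is a sum, over a finite set of shifts $d$ depending only on $A$ and $q$, of kernels supported on $\bigcup_j\{Z_1\in Q_j,Z_2\in Q_{j+d}\}$. The norm of each such kernel is the supremum of the norms of its blocks. By (c), its square is at most $C\sup_j\|g\mathbf 1_{Q_j}\|_2\|g\|_2\to0$. Let $A\to\infty$. ∎

**Lemma 4.3.** *Under the conditions of Theorem 3.1, $G$ satisfies the conditions on expectations in Lemma 4.1(a) if $\alpha<2$, and those in Lemma 4.1(b) if $\alpha=2$, with the constants of Theorem 3.1.*

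**Proof.** *Step 1: an integral representation.* Let $\overline G$ be defined like $G$, with $\overline U=U\mathbf 1_{\|U\|\le a}$ in place of $\widetilde U$. We have $\|\overline U\|\le\|\widetilde U\|$, and $\overline U\ne\widetilde U$ only if $\|\widetilde U\|>a$. By Lemma 4.2(d), $n^2\mathbb E|\phi(G_{12})-\phi(\overline G_{12})|\to0$ whenever $|\phi|\le C\psi$. So we may work with $\overline G$.

Define a measure on $[0,\infty)\times\mathcal M$ by
$$N_z(B)=f(z)\,\mathbb E[\|U\|^2;(\|U\|,\Theta,W)\in B\mid Z=z].$$
For $x\in\mathbb R^q$, restrict $J^{-1}\int N_z\otimes N_{z+hx}\,dz$ to the pairs $((u,\theta,w),(v,\theta',w'))$ with $u,v\le a$. Let $M_{n,x}$ be its image on $[0,\infty)\times\mathcal M^2$ when $(u,v)$ is replaced by $y=uv/s$. With $\kappa=\varphi(w,w')\langle\theta,\theta'\rangle$, (2.1) gives
$$n^2\mathbb E\phi(\overline G_{12})=\int dx\int y^{-2}\phi(K(x)\kappa y)\,dM_{n,x}.\tag{4.8}$$
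The integrand is at most $CK(x)\min(1,1/y)$ in modulus. The comparison principle and (4.2) give $\int\min(1,A/y)\,dM_{n,x}\le CJ_n(As)/J$. Taking $A=1$ justifies dominated convergence in $x$. By Lemma 2.1(c), we also get
$$\limsup_n\int_{y>A}y^{-1}dM_{n,x}\le CA^{1-\alpha}.\tag{4.9}$$

*Step 2: product test functions.* Let $\chi_1,\chi_2$ be bounded maps from $\mathcal M$ into a Hilbert space. Suppose that $L(t)^{-1}\int_{u\le t}\chi_k\,dN_z\to l_k(z)$ for a.e. $z$. Put
$$e_t(z)=\max_{k=1,2}\ \sup_{t'\ge t}\Big\|L(t')^{-1}\int_{u\le t'}\chi_k\,dN_z-l_k(z)\Big\|.$$
Then $e_t\le Cg$, so $\|e_t\|_2\to0$.

Fix $y_0>0$ and let $E=\{u,v\le a,\ uv\le y_0s\}$. Every nonempty section of $E$ is an interval $[0,t]$ with $t\ge t_n:=a\wedge y_0b\to\infty$. Integrate first in the second variable, replacing $\chi_2\,dN_{z'}$ by $l_2(z')\,d\nu$. Then apply Fubini's theorem and do the same in the first variable. With the comparison principle, this yields
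$$\Big|\iint_E\langle\chi_1,\chi_2\rangle\,dN_z\,dN_{z'}-\langle l_1(z),l_2(z')\rangle J_n(y_0s)\Big|\le C\{g(z)e_{t_n}(z')+e_{t_n}(z)g(z')\}J_n(y_0s).$$
Set $z'=z+hx$ and integrate in $z$. Lemma 2.1(c) and the continuity of translations in $L^2$ give
$$\int_{y\le y_0}\langle\chi_1(\theta,w),\chi_2(\theta',w')\rangle\,dM_{n,x}\to y_0^{2-\alpha}\int\langle l_1(z),l_2(z)\rangle\,dz.\tag{4.10}$$

*Step 3: the case $\alpha<2$.* By D(c)(ii), (4.10) holds for all bounded continuous real $\chi_1,\chi_2$. On a product of Polish spaces, products of bounded continuous functions determine weak convergence (Ethier and Kurtz, 1986, Proposition 3.4.6). Hence, on $[0,A]\times\mathcal M^2$, $M_{n,x}$ converges weakly to
$$(2-\alpha)y^{1-\alpha}dy\otimes\int\Lambda_z\otimes\Lambda_z\,dz.$$
The integrand in (4.8) is bounded, and it is continuous almost everywhere for this measure. By (4.9) we may pass to the limit in (4.8). The substitution $y\mapsto K(x)\kappa y$ identifies the limit as $2\int\phi\,d\Pi$.

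*Step 4: the case $\alpha=2$.* By D(c)(i), (4.10) holds with $\chi_1=\chi_2=1$, and its limit does not depend on $y_0$. Together with (4.9), this gives $\int_{y>\epsilon}\min(1,1/y)\,dM_{n,x}\to0$ for every $\epsilon>0$. Thus $n^2\mathbb E[\psi(\overline G_{12});|\overline G_{12}|>\epsilon]\to0$.

For $y\le1/\sup K$ we have $y^{-2}\psi(K(x)\kappa y)=K(x)^2\kappa^2$. Apply (4.10) with $\chi_1=\chi_2=(\theta\otimes\Psi(w))^{\otimes2}$, for which the inner product is $\kappa^2$ and $l_1=l_2=\Sigma$. We obtain $n^2\mathbb E\psi(\overline G_{12})\to2c$. ∎

**Proof of Theorem 3.1.** The constants are finite because $g\in L^2$, and $c>0$ by D(c). Also $c_+>0$, since $\varphi>0$ and, by separability, each nonzero $\Lambda_z$ charges a set of directions of diameter less than one.

By Lemmas 4.1–4.3, $(\sum G_{ij},\sum G_{ij}^2)$ converges in law to $(S,D)$ for every $\lambda>1$. By Lemma 4.2(a), it equals $(S_n/s,D_n/s^2)$ outside an event of probability at most $C\lambda^{-\alpha_0}$. Letting $\lambda\to\infty$ proves the joint convergence. Since $D>0$ a.s., $T_n$ converges in law to $S/\sqrt D$.

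The convergence of the distribution functions is uniform if the limit has no atoms. To check this for $\alpha<2$, work on the event that $\mathcal N$ has a point of modulus above $\epsilon$. Given their number, such points are i.i.d. with a continuous law and are independent of the smaller ones. Condition on everything except one of them, $y$. Then $S=S'+y$ and $D=D'+y^2$ with $D'>0$. For each $t$, the equation $(S'+y)^2=t^2(D'+y^2)$ has at most two solutions. Letting $\epsilon\to0$ gives $\mathbb P(S/\sqrt D=t)=0$.

Finally, Giné et al. (1997) proved that a self-normalized i.i.d. sum is asymptotically standard normal only if the summands are attracted to the normal law. For $\alpha<2$, $F_{\alpha,\beta}$ is the limit for summands attracted to a non-normal stable law. So it is not standard normal. ∎

**Proof of Theorem 3.2.** (a) Assumption D holds with $\alpha=2$, $L\equiv1$, $g=\sigma^2f$ and $\Sigma(z)=f(z)\mathbb E[V\otimes V\mid Z=z]$.

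(b) Take $U$ scalar and $W=0$. Since $g=\sigma^2f\notin L^2$, we can partition $\mathbb R^q$ into bounded sets $A_k$, on each of which $f$ and $\sigma$ are essentially bounded, such that
$$c_k:=\int_{A_k}g^2\ge k^4(1+c_1+\dots+c_{k-1}).$$
Put $e_k=\sqrt{c_k}/k\ge k$ and $g_k=g\mathbf 1_{A_k}$. On $\{Z\in A_k\}$ let $U=B-\xi$, where $\xi=\sigma^2(Z)/M_k$, and $B$ equals $M_k+\xi$ with conditional probability $\xi/(M_k+\xi)$ and $0$ otherwise. For any constants $M_k>0$, $U$ has conditional mean zero and conditional variance $\sigma^2(Z)$.

We choose the $M_k$ and sample sizes $n_k$ inductively, starting from $n_0=1$. At step $k$, let $n$ vary and set
$$N=nh^{q/2}\to\infty,\qquad M_k^2=kN\sqrt{c_k}.$$
Let $U'=U\mathbf 1\{Z\in A_1\cup\dots\cup A_{k-1}\}$ and $U''=U\mathbf 1\{Z\in A_k\}$, and set $B=\xi=0$ off $A_k$. The summands built from $U'+U''$ are $K_{ij}$ times
$$U_i'U_j'+B_iB_j-\xi_i\xi_j+\{(U_i'-\xi_i)U_j''+U_i''(U_j'-\xi_j)\}.$$
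We bound the four resulting arrays as $n\to\infty$ with $k$ fixed.

1. The second moment of the sum and the expected sum of squares are both at most $CN^2(c_1+\dots+c_{k-1})\le C(Ne_k/k)^2$, with $C$ independent of $k$.

2. This array is nonnegative. The probability that $B_iB_j\ne0$ for some pair with $|Z_i-Z_j|\le k^{1/q}h$ is at most $CkN^2c_k/M_k^4=C/k$. The sum over the other pairs has mean at most $Ne_k\int_{|x|>k^{1/q}}K$.

3. The sum has mean $-\binom n2h^qM_k^{-2}\int g_k(K_h*g_k)=-Ne_k/2+o(N)$. Its variance and the expected sum of squares are $O(1+m)=o(N^2)$.

4. The sum has mean zero. The expected sum of squares is at most $CN^2\sum_{l<k}\int g_l(K_h*g_k)+O(N)$. This is $o(N^2)$, since $g_lg_k=0$. Pairs that share one index add $O(n^3h^{2q}/N)=o(N^2)$ to the variance.

Choose $n_k>n_{k-1}$ so large that $N\ge1$, that $\mathbb E|U''|\le2\mathbb E\xi\le2^{-k}n_{k-1}^{-2}$, and that the $o_{\mathbb P}(N)$ terms from 3 and 4 are below $N$ with probability at least $1-1/k$. This fixes $M_k$.

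For the resulting law, $\mathbb E|U|\le1$. At sample size $n_k$, the summands that involve some $A_l$ with $l>k$ have expected total modulus at most $C2^{-k}$. Hence, along $(n_k)$,
$$S_n/(Ne_k)\to-1/2,\qquad\sqrt{D_n}/(Ne_k)\to0$$
in probability. Thus $T_{n_k}\to-\infty$. ∎

**Lemma 4.4.** *Under the conditions of Theorem 3.1, let $f$ be bounded. Let $\eta=\eta(Z,W)$ take values in $\mathbb R$ or in $\mathcal H_1$, with $\mathbb E\|\eta\|^4<\infty$. Write $\eta_i=\eta(Z_i,W_i)$, and let $U\cdot\eta$ denote the product or the inner product accordingly. Then*
$$\Big\|\sum_{i\ne j}K_{ij}\varphi_{ij}\,U_i\cdot\eta_j\Big\|=O_{\mathbb P}(am),\qquad\sum_{i\ne j}K_{ij}\|\eta_i\|\|\eta_j\|=O_{\mathbb P}(nm),\tag{4.11}$$
$$\sum_{i\ne j}K_{ij}^2(\|U_i\|^2+\|\eta_i\|^2)\|\eta_j\|^2=O_{\mathbb P}(s^2/L(b)).\tag{4.12}$$

**Proof.** Put $d_k(z)=f(z)\mathbb E[\|\eta\|^k\mid Z=z]$. Then $d_1\in L^2\cap L^4$ and $d_2\in L^2$. By Lemma 4.2(a), it suffices to treat $\widetilde U$ for each fixed $\lambda$. Given the covariates, the $\widetilde U_i$ are independent and centered. By Lemma 4.2(b), the first sum therefore has second moment at most
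$$CnL(a)\int g\,\{m\,K_h*d_2+m^2(K_h*d_1)^2\}\le Ca^2m^2.$$
The second sum has mean at most $nm\|d_1\|_2^2$. The third has mean at most $CnmL(a)\le Cs^2/L(b)$. ∎

**Proof of Theorem 3.3.** Let $e(z)=f(z)\mathbb E[\delta\otimes\Psi(W)\mid Z=z]$, so that $\Gamma=\frac12\int\|e\|^2$. Positivity follows from the Fourier argument in Lemma 2.1 of MP. If $\Gamma=0$, then for every Borel set $A$,
$$0=\|\mathbb E[\delta\otimes\Psi(W);Z\in A]\|^2=\int\big\|\mathbb E[\delta\exp(i\langle W,x\rangle);Z\in A]\big\|^2\,N(0,\mathcal A)(dx).$$
The integrand is continuous and the Gaussian measure has full support, so the integrand vanishes everywhere. Uniqueness of Fourier transforms gives $\delta=0$ a.s., a contradiction.

The sum $\sum_{i<j}K_{ij}\varphi_{ij}\langle\delta_i,\delta_j\rangle$ has mean $\binom n2h^q\int\langle e,K_h*e\rangle\sim nm\Gamma$. With $d_k$ as in Lemma 4.4 for $\eta=\delta$, its variance is at most $Cnm+nm^2\int d_2(K_h*d_1)^2=o(n^2m^2)$.

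By (4.11), the cross term in $S_n$ is $O_{\mathbb P}(|r_n|am)$. By Lemma 2.1(d), $r_n^2a^2m^2=\Delta_ns\,a^2h^q=o(\Delta_ns^2)$. Let $S_n^0,D_n^0$ be the sums built from $U^0$. We have shown the first of the following relations. The second follows from (4.12) and the triangle inequality:
$$\frac{S_n}s=\frac{S_n^0}s+\Delta_n\Gamma+o_{\mathbb P}(1+\Delta_n),\qquad\frac{|\sqrt{D_n}-\sqrt{D_n^0}|}s=O_{\mathbb P}\Big(\frac{|r_n|}{\sqrt{L(b)}}\Big).\tag{4.13}$$
If $\Delta_n\to\Delta<\infty$, then $r_n\to0$ by Lemma 2.1(d), and Theorem 3.1 gives the stated limit. If $\Delta_n\to\infty$, then $S_n/s\to\infty$ while $D_n/s^2=O_{\mathbb P}(1)$. ∎

**Proof of Theorem 3.4.** Expand the residuals and apply Lemma 4.4 to each regressor and to the sum of their absolute values. The numerator changes by
$$O_{\mathbb P}\{(a/n)\,am+(a/n)^2nm\}=O_{\mathbb P}(a^2h^q)=o_{\mathbb P}(s).$$
Since $a/n\to0$, the denominator changes by $O_{\mathbb P}(sa/n)=o_{\mathbb P}(s)$. Theorem 3.1 now gives $\widehat T_n-T_n\to0$.

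For least squares, Lemma 4.2(b) gives $\mathbb E\|\sum_i\eta_k(Z_i)\widetilde U_i\|^2\le Ca^2\int\eta_k^2g$. The rate follows from Lemma 4.2(a) and the law of large numbers for the Gram matrix. ∎

**Proof of Theorem 3.5.** The preceding proofs apply to any sequence of sample sizes and bandwidths that satisfies Assumption K, and so to the blocks. Mark block quantities with a prime.

Under (1.1), the block statistics are i.i.d., their number diverges, and their distribution function converges uniformly to $F_{\alpha,\beta}$. Hence $\sup_x|\widehat F_n(x)-F_{\alpha,\beta}(x)|\to0$ in probability. Since $F_{\alpha,\beta}$ is continuous, $\widehat F_n(T_n)$ is asymptotically uniform.

Under the alternatives, we first show that $\Delta_n'=o(\Delta_n)$. Let $x=\max(1,a/a',\sqrt{s/s'})$. If $x=a/a'$, then (2.1) and (4.1) give $x^2\le C(n/\ell)x^{2-\alpha_0}$.

Suppose instead that $x=\sqrt{s/s'}$. The set defining $J$ lies in the dilation by $x$ of the set defining $J'$. By (4.1) and the comparison principle in each variable, $J\le Cx^{4-2\alpha_0}J'$. Thus $x^4\le C(n/\ell)^2x^{4-2\alpha_0}$.

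In all cases $x^{\alpha_0}\le Cn/\ell$, and therefore
$$\Delta_n'=\Delta_n(\ell/n)^2s/s'\le C(\ell/n)^{2-2/\alpha_0}\Delta_n=o(\Delta_n).$$

Passing to subsequences, assume that $r_n\to r$ and $\Delta_n\to\Delta\in[0,\infty]$. If $\Delta<\infty$, the blocks have the null limit by Theorem 3.3, and the first argument applies.

Let $\Delta=\infty$. We claim that the block ratio $D'/s'^2$ is bounded away from zero in probability. If $L$ is unbounded, this follows from (4.13) and Theorem 3.1. If $L$ is bounded, then $s'\asymp\ell h^{q/2}$, and by (4.12) we may replace $r_n$ by $r$. Multiplying the $U_i^0+r\delta_i$ by independent random signs leaves $D'$ unchanged. The resulting errors satisfy (1.1) and Assumption D with $L\equiv1$, so Theorem 3.1 proves the claim.

By (4.13), a block statistic is therefore $O_{\mathbb P}(1+\Delta'_n)=o_{\mathbb P}(\Delta_n)$. Markov's inequality gives $\widehat F_n(\epsilon\Delta_n)\to1$ in probability for every $\epsilon>0$. Also by (4.13), $\lim_{\epsilon\downarrow0}\limsup_n\mathbb P(T_n\le\epsilon\Delta_n)=0$. Thus $\widehat F_n(T_n)$ and $F_{\alpha,\beta}(T_n)$ both tend to one in probability. ∎
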